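\documentclass[11pt,reqno]{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\disp}{disp}
\newcommand{\E}{\mathbf E}
\newcommand{\ii}{\mathbf i}
\newcommand{\eps}{\varepsilon}

\title{An uncertainty principle for one-sided Plancherel representations of the infinite-dimensional unitary group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the one-sided Plancherel representation of $U(\infty)$ with parameter $\gamma L$, each tower of coordinate subgroups has a height function. Borodin and Bufetov showed that, as $L\to\infty$, these noncommuting functions converge to correlated Gaussian Free Fields. We determine how accurately they can be realized on one probability space. We write the trace as an average of states and take the remaining mean variance as the error. For moments of bounded degree of $m\ge2$ height functions, up to level $L$, the optimal error for the worst choice of towers has order $\min(1,\sqrt m/L)$. Thus it tends to zero for all choices of towers if and only if $m=o(L^2)$. For a fixed number of moments whose index sets have limiting intersection densities, $L$ times the optimal total error converges to $\frac12\E\tr|\Omega|$, where $\Omega$ is the Gaussian limit of the matrix of rescaled commutators.
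\end{abstract}

\section{Introduction}

A character of the infinite-dimensional unitary group produces random objects once a commutative subalgebra of the universal enveloping algebra is chosen. The centers along a tower $U(1)\subset U(2)\subset\dots$ generate such a subalgebra, and the resulting object is a random stepped surface. For the one-sided Plancherel character with parameter $\gamma L$, the fluctuations of this surface approach the Gaussian Free Field (GFF) as $L\to\infty$, see \cite{BF}.

Different towers give subalgebras that need not commute, so their surfaces live on different probability spaces. Borodin and Bufetov \cite{BB1,BB2} proved that traces of monomials in the moments of these surfaces still converge to moments of an ordinary Gaussian process. This process is a collection of correlated GFFs, found earlier for submatrices of Wigner matrices \cite{Bor}. All submatrices of a random matrix are defined on one probability space from the start. It is natural to ask whether the limit theorem can be improved to say that the same is approximately true for all towers.

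The purpose of this paper is to show that it cannot, and to find how many towers one probability space can hold.

We represent the trace as the average of a random state $\varphi$. Every self-adjoint element $X$ then gives a random variable $\varphi(X)$. The error made in replacing $X$ by this variable is the mean variance of $X$ in the state $\varphi$. For a single tower, the usual random surface is a representation of this kind with zero error.

Our main result concerns the moments of bounded degree of $m\ge2$ surfaces, at all levels up to $L$. They can always be represented with error $O(\min(1,\sqrt m/L))$, and we construct towers for which no smaller order is possible. Hence the error stays bounded away from zero for a family of about $L^2$ towers, although each commutator in that family is $O(1/L)$. For a fixed number of moments, with convergent intersection densities, we also find the exact coefficient of $1/L$ in the optimal total error.

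The closest earlier work, apart from \cite{BB1,BB2}, is that of Raposo \cite{Rap}. For the Plancherel measure of the symmetric groups, he observes that overlapping subgroups have no exact classical realization, and he proves that rescaled iterated commutators of height functions are asymptotically Gaussian. Proposition \ref{p:gauss} below is a unitary group counterpart of his result for single commutators. It serves here as a tool for the problem of optimal approximate realization. Bounds valid for arbitrary almost commuting matrices in the normalized Hilbert--Schmidt norm can be found in \cite{Gl,BK}.

Our notion of error is the mean square error of a joint quantum measurement, cf.\ \cite{AK,Hol,CWY}, and several ideas come from that subject. We use Gaussian measurements, which go back to \cite{vN,AK}, and a version of the quantum union bound \cite{Gao}. The trace norm of a commutator matrix is familiar from Holevo's bound \cite{Hol}. For a pair of additive currents, a lower bound by the mean absolute value of the commutator and a two-stage measurement appear in \cite{TPL}. In our setting every commutator has mean zero, measurements may be biased, and the number of observables grows. The main step of the proof is an inequality (Proposition \ref{p:unc}) that allows for all three features.

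Sections \ref{s:state} and \ref{s:models} contain the definitions, and Section \ref{s:main} states the theorems. Section \ref{s:wick} prepares the algebraic estimates. The upper bound is proved in Section \ref{s:upper}, the lower bound in Sections \ref{s:unc} and \ref{s:lower}, and the exact asymptotics in Section \ref{s:const}.

\section{Plancherel states and height functions}\label{s:state}

Throughout, $\gamma>0$ is fixed, $L$ is a large integer, $t=\gamma L$, and $\ii=\sqrt{-1}$. For each $L$ only finitely many indices are involved. We work in $U(N)$, where $N\ge L$ is any integer such that $\{1,\dots,N\}$ contains all of them. No constant below depends on $N$. The \emph{one-sided Plancherel character} is
$$\chi(U)=\exp\bigl(t\tr(U-1)\bigr).$$

Let $\mathcal A_\nu$ be the algebra of operators on $(\mathbb C^N)^{\otimes\nu}$ that commute with permutations of the factors. It is spanned by tensor powers of matrices. For a sequence $X=(X^{(\nu)})$ in $\mathcal A=\prod_{\nu\ge0}\mathcal A_\nu$ set
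$$\langle X\rangle=e^{-tN}\sum_{\nu\ge0}\frac{t^\nu}{\nu!}\Tr X^{(\nu)},\qquad \|X\|=\langle X^*X\rangle^{1/2},$$
whenever the series converge absolutely. Let $\mathcal H$ be the Hilbert space of sequences with $\|X\|<\infty$. For elements of $\mathcal A$, the symbol $O(\cdot)$ always refers to this norm.

The trace $\langle\,\cdot\,\rangle$ takes the value $\chi(U)$ on $(U^{\otimes\nu})_\nu$. Therefore, on the image $\mathcal U\subset\mathcal A$ of the universal enveloping algebra of $\mathfrak{gl}_N$, it is the state of \cite{BB1}. We write $e_{ij}$ for the matrix units and $E_{ij}=E_{ji}^*$ for the corresponding generators of $\mathcal U$.

For a set of indices $I$, let $p_{k,I}$ be the central element of the enveloping algebra of $\mathfrak{gl}(I)$ whose value at the signature $\lambda$ is
$$\sum_{s=1}^{|I|}\Bigl(\bigl(\lambda_s-s+\tfrac12\bigr)^k-\bigl(-s+\tfrac12\bigr)^k\Bigr).$$
Put
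$$X_{k,I}=L^{-k}\bigl(p_{k,I}-\langle p_{k,I}\rangle\bigr).$$

Let $A_1,\dots,A_m$ be sequences of distinct natural numbers, possibly depending on $L$, and let $A_{i,n}$ be the set of the first $n$ terms of $A_i$. The tower $U(A_{i,1})\subset U(A_{i,2})\subset\dots$ has the \emph{height function}
$$H_{A_i}(x,y)=\sqrt\pi\,\bigl|\{s:\lambda_s-s+\tfrac12\ge x\}\bigr|,$$
where $\lambda$ is the signature for $U(A_{i,[y]})$. As in \cite{BB1}, its \emph{moments} are the self-adjoint elements
\begin{equation}\label{e:M}
M_{i,y,k}=\int_{\mathbb R} x^k\bigl(H_{A_i}(Lx,Ly)-\E H_{A_i}(Lx,Ly)\bigr)dx=\frac{\sqrt\pi}{k+1}\,X_{k+1,A_{i,[Ly]}}.
\end{equation}
A family converges \emph{in the sense of states} if the traces of all its monomials converge. The theorem of \cite{BB1,BB2} asserts such convergence of the $M_{i,y,k}$ to moments of correlated GFFs, provided that the ratios $|A_{i,[xL]}\cap A_{j,[yL]}|/L$ have limits.

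\section{Classical models of a state}\label{s:models}

A \emph{model} is a random state $\varphi=\langle\rho\,\cdot\,\rangle$, where $\rho\in\mathcal A$ is random and
$$\rho\ge0,\qquad\langle\rho\rangle=1,\qquad\E\rho=1.$$
Thus $\E\varphi(X)=\langle X\rangle$. By the Peter--Weyl theorem, models are the same as decompositions of $\chi$ into an average of normalized continuous positive-definite functions, which are not required to be central.

The \emph{dispersion} of a self-adjoint $X\in\mathcal U$ in the model is
$$\disp X=\disp_\varphi X=\E\bigl(\varphi(X^2)-\varphi(X)^2\bigr)=\|X\|^2-\E\varphi(X)^2 .$$
It is a nonnegative quadratic form. In particular, $\sqrt{\disp X}$ is a seminorm bounded by $\|X\|$.

Models can be obtained from \emph{measurements}, that is, from families $\Pi_w\ge0$ in $\mathcal A$ with $\int\Pi_w\,dw=1$ for some $\sigma$-finite measure $dw$. One draws $w$ with the law $\langle\Pi_w\rangle dw$ and sets $\rho=\Pi_w/\langle\Pi_w\rangle$. For any real function $x(w)$ we then have
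\begin{equation}\label{e:meas}
\disp X\le\int\bigl\langle\Pi_w(X-x(w))^2\bigr\rangle\,dw .
\end{equation}
For one tower, take the joint spectral projections of its centers as the $\Pi_w$. The outcome is the usual random path in the Gelfand--Tsetlin graph, and all moments of that tower have dispersion zero.

Small dispersion means that $\varphi$ is almost multiplicative. For a random element $Y$ write $\|Y\|_\varphi^2=\E\varphi(Y^*Y)$.

\begin{lemma}\label{l:mult}
Let $X_1,\dots,X_l\in\mathcal U$ be self-adjoint with $\disp X_j\le\eps$, and let $x_j=\varphi(X_j)$. Then
$$\|X_1\cdots X_l-x_1\cdots x_l\|_\varphi^2\le\mathrm{const}\cdot\sqrt\eps,$$
where the constant depends only on $l$ and on bounds for finitely many moments of the $X_j$.
\end{lemma}

\begin{proof}
The difference is a sum of $l$ terms $B\delta$ with $\delta=X_j-x_j$ and $B=x_{j+1}\cdots x_lX_1\cdots X_{j-1}$. By Cauchy--Schwarz, $\|B\delta\|_\varphi^2\le\|\delta\|_\varphi\|B^*B\delta\|_\varphi$. The first factor is at most $\sqrt\eps$. The square of the second is a signed sum of terms $\E[f(x)\varphi(g(X))]$ with monomials $f,g$. These are bounded by H\"older's inequality, because $\E|\varphi(Y)|^2\le\|Y\|^2$ and $\E x_j^{2q}\le\langle X_j^{2q}\rangle$.
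\end{proof}

Consequently, if the dispersions of the $M_{i,y,k}$ tend to zero, the random variables $\varphi(M_{i,y,k})$ inherit the limit theorem of \cite{BB1}.

\section{The main result}\label{s:main}

\begin{theorem}\label{t:1}
Fix $\gamma>0$ and $k_0\ge1$. There are positive constants $c_1,c_2,L_0$, depending only on $\gamma$ and $k_0$, such that the following holds for all $L\ge L_0$ and all $m\ge2$.

{\rm(a)} For any sequences $A_1,\dots,A_m$ there is a model in which
$$\disp M_{i,y,k}\le c_1\min\Bigl(1,\frac{\sqrt m}L\Bigr)\quad\text{for all } i\le m,\ 0<y\le1,\ k\le k_0 .$$

{\rm(b)} There are sequences $A_1,\dots,A_m$ such that in every model
$$\disp M_{i,y,1}\ge c_2\min\Bigl(1,\frac{\sqrt m}L\Bigr)\quad\text{for some } i\le m,\ 0<y\le1 .$$
\end{theorem}

Thus all families of $m=m(L)$ towers admit models in which these dispersions tend to zero uniformly if and only if $m=o(L^2)$. The obstruction is already present in the quadratic Casimir elements. It cannot be seen on a bounded number of towers, since part (a) applies to each subfamily.

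For a fixed number of observables we can identify the constant. Below, $\tr|\Omega|$ is the sum of the singular values of $\Omega$.

\begin{theorem}\label{t:2}
Fix $m$ and $k_1,\dots,k_m\ge1$. Let $I_1,\dots,I_m$ be sets depending on $L$ such that $L^{-1}|I_{r_1}\cap\dots\cap I_{r_p}|$ has a finite limit for all $p\ge1$ and all $r_1,\dots,r_p$. Put $X_r=X_{k_r,I_r}$. There is a centered Gaussian real antisymmetric $m\times m$ matrix $\Omega$ with
$$\E\,\Omega_{rs}\Omega_{r's'}=-\lim_{L\to\infty}L^2\bigl\langle[X_r,X_s][X_{r'},X_{s'}]\bigr\rangle,$$
and
$$\lim_{L\to\infty}\;L\,\inf_\varphi\sum_{r=1}^m\disp_\varphi X_r=\frac12\,\E\tr|\Omega| .$$
This limit is positive if and only if, for some $r,s$ with $k_r,k_s\ge2$, the three ratios $|I_r\cap I_s|/L$, $|I_r\setminus I_s|/L$, $|I_s\setminus I_r|/L$ have positive limits. If $m=2$, $k_1=k_2=2$, and these ratios tend to $\eta_0,\eta_1,\eta_2$, then it equals
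$$8\sqrt{\gamma^3\eta_0\eta_1\eta_2/\pi}.$$
\end{theorem}

In general, the covariance of $\Omega$ is given by formulas \eqref{e:lin}--\eqref{e:comm} below.

\begin{remark}
Both lower bounds also apply to approximation by commuting operators. Embed the bounded part of $\mathcal A$, preserving the trace, in any finite von Neumann algebra. Let $X_r'$ be square integrable self-adjoint operators affiliated with one of its abelian subalgebras. Up to an arbitrarily small error, $X_r'=\sum_wx_r(w)e_w$ for a finite partition of unity by projections $e_w$. The conditional expectations of the $e_w$ form a measurement for which the right side of \eqref{e:meas} is $\|X_r-X_r'\|^2$. Hence the family in Theorem \ref{t:1}(b) is at distance at least $\mathrm{const}\cdot\min(1,m^{1/4}L^{-1/2})$ from every commuting family.
\end{remark}

\section{Wick products and cycle sums}\label{s:wick}

We use the Wick calculus of quantum Poisson fields, cf.\ \cite{Par}. For an $N\times N$ matrix $a$ let $\mathcal E(a)=e^{-t\tr a}\bigl((1+a)^{\otimes\nu}\bigr)_\nu$. Then
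\begin{equation}\label{e:exp}
\langle\mathcal E(a)\rangle=1,\qquad\mathcal E(a)\mathcal E(b)=e^{t\tr ab}\,\mathcal E(a+b+ab).
\end{equation}
Define a linear map $W$ on tensors by
$$W(a_1\otimes\dots\otimes a_d)=\partial_{z_1}\cdots\partial_{z_d}\,\mathcal E(z_1a_1+\dots+z_da_d)\big|_{z=0},$$
and let $\mathcal W_d$ be its image in degree $d$. The order of the factors does not matter. Differentiating \eqref{e:exp} gives the following rule.

\medskip
\noindent\textbf{Product rule.} The product $W(a_1\otimes\dots\otimes a_k)\,W(b_1\otimes\dots\otimes b_d)$ is a sum over partial matchings of the $a$'s with the $b$'s. Each matched pair $(a_s,b_h)$ is either \emph{contracted}, that is, replaced by the number $t\tr a_sb_h$, or \emph{merged}, that is, replaced by the single factor $a_sb_h$. Then $W$ is applied to the tensor product of the remaining factors.
\medskip

It follows that $\mathcal U=\bigoplus_d\mathcal W_d$, that this sum is orthogonal, and that
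\begin{equation}\label{e:norm}
\|W(y)\|^2\le d!\,t^d\,|y|^2
\end{equation}
for $y$ of degree $d$, with equality for symmetric $y$. Here $|y|$ is the Euclidean norm. Wick products of different multisets of matrix units are orthogonal.

The algebra $\mathcal U$ is dense in $\mathcal H$. Indeed, if $Y\perp\mathcal U$, the entire function $a\mapsto\langle Y^*\mathcal E(a)\rangle$ vanishes. Separating homogeneous components in $1+a$ shows that each $Y^{(\nu)}$ is orthogonal to all tensor powers, so $Y=0$.

Define the \emph{cycle sums}
$$C(J_1,\dots,J_k)=\sum_{i_1\in J_1,\dots,i_k\in J_k}W(e_{i_1i_2}\otimes e_{i_2i_3}\otimes\dots\otimes e_{i_ki_1}),$$
and put $\xi(J_1,\dots,J_k)=L^{-k}C(J_1,\dots,J_k)$. We call the sum of tensors under $W$ a \emph{cycle tensor}. Cycle sums are invariant under cyclic shifts of the arguments, and the adjoint reverses the arguments. When all $k$ arguments equal $I$ we write $C_k(I)$ and $\xi_k(I)$.

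\begin{lemma}\label{l:key}
Let $C=C(J_1,\dots,J_k)$, where $|J_s|\le n$ and $nt\ge1$. Let $Y\in\mathcal W_d$ and $\Lambda=b_k(d+1)^{2k}\|Y\|$, with a suitable constant $b_k$ depending only on $k$.

{\rm(a)} The norms of $CY$ and $YC$ are at most $\Lambda(nt)^{k/2}$.

{\rm(b)} In either product, the sum of the terms containing a merge has norm at most $\Lambda(nt)^{(k-1)/2}$. The same bound holds for $[C,Y]$.

{\rm(c)} If $I_0\subset\dots\subset I_R$ and $|I_R|\le n$, then
$$\sum_{\alpha=1}^R\bigl\|[C_k(I_\alpha)-C_k(I_{\alpha-1}),Y]\bigr\|^2\le\Lambda^2(nt)^{k-1}.$$
\end{lemma}

\begin{proof}
Write $Y=W(y)$ with $y$ symmetric, and view $y$ as a vector in $(\mathbb C^N)^{\otimes2d}$. The product $CY$ has at most $(2d+1)^k$ terms. A term with $c$ contractions and $j$ merges has the form $t^cW(y')$, where $y'$ has degree $d+k-2c-j$.

Each summation index $i_s$ occurs in the cycle tensor once as a row and once as a column. A contraction ties both indices of a matrix unit to tensor legs of $y$. A merge ties only its column index. Up to a permutation of legs, the map $y\mapsto y'$ is the tensor product of an identity and of $k$ maps, one for each index $i_s$:
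\begin{itemize}
\item if neither occurrence is tied, the map is tensor multiplication by $\sum_{i\in J_s}e_i\otimes e_i$, of norm $|J_s|^{1/2}$;
\item if both are tied, it is the pairing of two legs with this vector, of the same norm;
\item if exactly one is tied, it is the projection of one leg onto $\mathbb C^{J_s}$.
\end{itemize}
There are $c+j$ tied columns and $c$ tied rows, so at least $j$ indices are of the third kind. Hence $|y'|\le n^{(k-j)/2}|y|$. By \eqref{e:norm}, the term has norm at most
$$\sqrt{(d+k)!/d!}\;(nt)^{(k-j)/2}\,\|Y\|.$$
The same holds for $YC$, with rows and columns exchanged. The terms without merges agree in the two products. This proves (a) and (b).

For (c), put $B_\alpha=I_\alpha\setminus I_{\alpha-1}$ and write
\begin{equation}\label{e:tele}
C_k(I_\alpha)-C_k(I_{\alpha-1})=\sum_{s=1}^kC(I_{\alpha-1},\dots,I_{\alpha-1},B_\alpha,I_\alpha,\dots,I_\alpha),
\end{equation}
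with $B_\alpha$ in position $s$. Fix $s$ and a term of the product rule, and let $\Theta_\alpha$ be the map attached to $i_s$. Since the $B_\alpha$ are disjoint, $\sum_\alpha\Theta_\alpha^*\Theta_\alpha$ is at most $n$ in the first two cases and at most $1$ in the third. Bounding the other $k-1$ maps by their norms gives $\sum_\alpha|y'_\alpha|^2\le n^{k-j}|y|^2$. Now sum over $s$ and over the terms with $j\ge1$, using the triangle inequality.
\end{proof}

For sets of size $O(L)$, the lemma and the Leibniz rule show that fixed monomials in the $\xi$'s are $O(1)$ and that their commutators are $O(1/L)$.

\begin{lemma}\label{l:lin}
Uniformly in $I$ with $\eta=|I|/L$ bounded,
\begin{equation}\label{e:lin}
X_{k,I}=\sum_{s=1}^ka_{ks}(\eta)\,\xi_s(I)+L^{-1}Q,
\end{equation}
where $Q$ is a polynomial in $\xi_1(I),\dots,\xi_k(I)$ with bounded degree and coefficients, and
$$a_{ks}(\eta)=\sum_{j=s}^k\binom js\gamma^{j-s}\,[u^{k-j}]\Bigl(1+\frac{\gamma\eta u^2}{1-\gamma u}\Bigr)^k.$$
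In particular $a_{kk}=1$. Moreover, $p_{2,I}=C_2(I)+2tC_1(I)+t^2|I|$.
\end{lemma}

\begin{proof}
Let $p^\#_{j,I}$ act on $(\mathbb C^N)^{\otimes\nu}$ as the sum of $e_{i_1i_2}\otimes\dots\otimes e_{i_ji_1}$ over all indices in $I$ and all placements in $j$ distinct tensor factors. By Schur--Weyl duality, it is the central element given by the normalized symmetric group character of a $j$-cycle. By \cite[Proposition 3.7]{IO}, in the form of \cite[(2.9)]{BB2},
$$p_{k,I}=\frac1{k+1}[u^{k+1}]\Bigl(1+\sum_{j\ge1}p^\#_{j,I}u^{j+1}\Bigr)^{k+1}+\dots,$$
where the dots denote a universal polynomial of weight at most $k$ in the $p^\#_{j,I}$, and $p^\#_{j,I}$ has weight $j+1$. Also $p_{2,I}=p^\#_{2,I}$, as both equal twice the sum of the contents of $\lambda$.

Differentiating $\bigl((1+a)^{\otimes\nu}\bigr)_\nu=e^{t\tr a}\mathcal E(a)$ gives
$$p^\#_{j,I}=t^j|I|+\sum_{s=1}^j\binom jst^{j-s}C_s(I)=L^{j+1}\Bigl(\gamma^j\eta+\frac1L\sum_{s=1}^j\binom js\gamma^{j-s}\xi_s(I)\Bigr).$$
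Substitute this and expand in $1/L$. The terms of weight $k+1$ contribute to $L^{-k}p_{k,I}$ a constant, the stated linear part, and a remainder of the form $L^{-1}Q$. The terms of lower weight contribute only a constant and such a remainder. Subtracting the mean finishes the proof.
\end{proof}

In the next statement, $I^p$ stands for $p$ consecutive arguments equal to $I$.

\begin{proposition}\label{p:gauss}
Let $I_1,\dots,I_m$ be as in Theorem \ref{t:2}. Consider the elements $\xi(J_1,\dots,J_k)$ whose arguments are fixed expressions in these sets, formed by unions, intersections and differences. They converge in the sense of states to a centered complex Gaussian family, and
\begin{equation}\label{e:cov}
\bigl\langle\xi(J_1,\dots,J_k)\,\xi(J'_1,\dots,J'_l)^*\bigr\rangle=\delta_{kl}\,\gamma^k\sum_{h\in\mathbb Z/k}\ \prod_{s\in\mathbb Z/k}\frac{|J_s\cap J'_{s+h}|}L+O(1/L).
\end{equation}
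For two such sets $I,J$ and $S=I\cap J$,
\begin{multline}\label{e:comm}
L\,[\xi_k(I),\xi_l(J)]=kl\sum_{c=0}^{\min(k,l)-2}\Bigl(\frac{\gamma|S|}L\Bigr)^c\\
\times\Bigl(\xi(S,I^{k-c-1},J^{l-c-1})-\xi(S,J^{l-c-1},I^{k-c-1})\Bigr)+O(1/L).
\end{multline}
\end{proposition}

\begin{proof}
Consider the product of a cycle sum, with factors $a_1,\dots,a_k$, and of $W(y)$, where $y$ is a tensor product of cycle tensors of total degree $d$. Denote the factors of $y$ by $b_h$, with $b_{h+1}$ the successor of $b_h$ in its own cycle.

In a term with $c$ contractions and $j$ merges, the ties identify summation indices. A class of identified indices either occurs in the remaining factors once as a row and once as a column, or does not occur there at all. In the second case we call it a \emph{loop}; it contributes the cardinality of an intersection. If there are $\ell$ loops, the term is a product of $t^c$, of $\ell$ cardinalities, and of $W$ applied to a product of cycle tensors of total degree $k+d-2c-j$. After division by $L^{k+d}$ it is
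$$O\bigl(L^{-j-(c-\ell)}\bigr).$$

Every loop contains a tie between the row of some $a_s$ and the column of some $b_h$. Such ties come only from contractions, one from each. Hence $\ell\le c$. Equality holds exactly when each such tie lies in a loop with no other tie of this kind. This is the condition
\begin{center}
$(*)$\quad if $a_s$ is contracted with $b_h$, then $a_{s-1}$ is matched with $b_{h+1}$.
\end{center}

Terms that are not $O(1/L)$ must have $j=0$ and satisfy $(*)$. Then either nothing is matched, or the whole cycle $a_1,\dots,a_k$ is contracted, in reverse cyclic order, with one cycle of $y$ of the same length. This gives \eqref{e:cov}. It also shows that, up to $O(1/L)$, multiplication by $\xi$ either appends its cycle to $y$ or deletes one cycle of $y$ with the covariance as coefficient. The errors have bounded degree, so by Lemma \ref{l:key}(a) they remain $O(1/L)$ after further multiplications. Multiplying out a monomial from right to left and taking the trace yields Wick's formula.

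In the commutator only terms with $j\ge1$ survive. Those that are not $O(L^{-2})$ have $j=1$ and satisfy $(*)$. They consist of a merged pair $(a_s,b_h)$, chosen in $kl$ ways, and of the contracted pairs $(a_{s+1},b_{h-1}),\dots,(a_{s+c},b_{h-c})$, where $0\le c<\min(k,l)$. In $C_k(I)C_l(J)$ such a term equals $(t|S|)^c\,C(S,I^{k-c-1},J^{l-c-1})$. Subtract the product in the opposite order. The terms with $c=\min(k,l)-1$ cancel, and we obtain \eqref{e:comm}.
\end{proof}

\section{Construction of models}\label{s:upper}

Let $Y_1,\dots,Y_p\in\mathcal U$ be self-adjoint and $\sigma_1,\dots,\sigma_p>0$. Let $g_r$ be the square root of the centered Gaussian density with variance $\sigma_r^2$. The \emph{sequential measurement} of these elements is
$$\Pi_x=V_x^*V_x,\qquad V_x=g_p(Y_p-x_p)\cdots g_1(Y_1-x_1),\qquad x\in\mathbb R^p .$$

\begin{lemma}\label{l:seq}
Let $\zeta_r$ be independent centered Gaussian variables with variances $1/(4\sigma_r^2)$, and let $U_s=e^{\ii\zeta_1Y_1}\cdots e^{\ii\zeta_{s-1}Y_{s-1}}$. Then
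\begin{equation}\label{e:seq1}
\int(Y_s-x_s)\Pi_x(Y_s-x_s)\,dx=\sigma_s^2+\E\,(U_sY_sU_s^*-Y_s)^2 .
\end{equation}
In the corresponding model,
\begin{equation}\label{e:seq2}
\disp Y_s\le\sigma_s^2+\sum_{r<s}\frac{\|[Y_r,Y_s]\|^2}{2\sigma_r^2}.
\end{equation}
\end{lemma}

\begin{proof}
Put $T_rY=\int g_r(Y_r-x)\,Y\,g_r(Y_r-x)\,dx$. In an eigenbasis of $Y_r$, this map multiplies a matrix entry between eigenvalues $\lambda,\mu$ by $\exp(-(\lambda-\mu)^2/8\sigma_r^2)$. Therefore $T_rY=\E\,e^{\ii\zeta_rY_r}Ye^{-\ii\zeta_rY_r}$, and in $\mathcal H$ we have
$$0\le T_r\le1,\qquad (Y,(1-T_r)Y)\le\frac{\|[Y_r,Y]\|^2}{8\sigma_r^2}.$$
With $T=T_1\cdots T_{s-1}$, integration over $x_p,\dots,x_1$ in turn gives
$$\int\Pi_x\,dx=1,\qquad\int x_s\Pi_x\,dx=TY_s,\qquad\int x_s^2\Pi_x\,dx=\sigma_s^2+T(Y_s^2).$$
This proves \eqref{e:seq1}. Write $y=Y_s$. The trace of \eqref{e:seq1} is $\sigma_s^2+2\delta$, where $\delta=(y,y-Ty)\ge0$.

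Set $y_{s-1}=y$ and $y_{r-1}=T_ry_r$, so that $y_0=Ty$ and $\delta=\sum_{r<s}(y,(1-T_r)y_r)$. Since $1-T_r\le1-T_r^2$,
$$\sum_{r<s}(y_r,(1-T_r)y_r)\le\|y\|^2-\|y_0\|^2=2\delta-\|y-y_0\|^2\le2\delta .$$
Cauchy--Schwarz now gives $\delta^2\le2\delta\sum_{r<s}(y,(1-T_r)y)$. Together with \eqref{e:meas}, this implies \eqref{e:seq2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:1}(a)]
The bound by a constant holds in every model, since $\disp X\le\|X\|^2$. By \eqref{e:M} and Lemma \ref{l:lin}, it remains to achieve $\disp\xi_s(A_{i,n})=O(\sqrt m/L)$ for all $i\le m$, $n\le L$ and $s\le k_0+1$.

For $0\le\ell\le\lceil\log_2L\rceil$, call the elements
$$\xi_s\bigl(A_{i,[\alpha L/2^\ell]}\bigr)-\xi_s\bigl(A_{i,[(\alpha-1)L/2^\ell]}\bigr),\qquad1\le\alpha\le2^\ell,$$
\emph{increments of generation $\ell$}. Each $\xi_s(A_{i,n})$ is a sum of increments, at most one from each generation.

Let $Y$ be an increment of generation $\ell$. By \eqref{e:tele} and \eqref{e:norm}, $\|Y\|^2=O(2^{-\ell})$. By Lemma \ref{l:key}(c), the sum of $\|[Y',Y]\|^2$ over all increments $Y'$ of any one generation is $O(mL^{-2}2^{-\ell})$.

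Measure all increments sequentially, in the order of increasing generation, using the variance $\sigma_\ell^2=2^{-\ell/2}\sqrt m/L$ in generation $\ell$. By \eqref{e:seq2},
$$\disp Y\le\sigma_\ell^2+O(mL^{-2}2^{-\ell})\sum_{\ell'\le\ell}\sigma_{\ell'}^{-2}=O\bigl(2^{-\ell/2}\sqrt m/L\bigr).$$
The claim follows from the triangle inequality for $\sqrt{\disp}$, because $\sum_\ell2^{-\ell/4}<\infty$.
\end{proof}

\section{An uncertainty inequality}\label{s:unc}

The usual uncertainty relation bounds the variances in a state $\varphi$ through the numbers $\varphi(\ii[X_r,X_s])$. In an arbitrary model these numbers may all vanish. We show that, up to a controlled loss, they can be computed in any \emph{other} model.

For $0<\theta<1$, let $P_\theta$ be the self-adjoint operator on $\mathcal H$ equal to $\theta^d$ on $\mathcal W_d$. The next lemma is a matrix version of Mehler's formula for Poisson processes, cf.\ \cite{LP}.

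\begin{lemma}\label{l:ou}
On bounded elements of $\mathcal A$, the map $P_\theta$ is unital and completely positive.
\end{lemma}

\begin{proof}
Let $\Tr_q$ be the partial trace over the last $q$ tensor factors. For $X\in\mathcal H$ define
$$\widetilde X^{(p)}=e^{-(1-\theta)tN}\sum_{q\ge0}\frac{((1-\theta)t)^q}{q!}\Tr_qX^{(p+q)},$$
$$(P'X)^{(\nu)}=\sum_{S\subset\{1,\dots,\nu\}}\theta^{|S|}(1-\theta)^{\nu-|S|}\,\widetilde X^{(|S|)}_S ,$$
where the subscript means that the operator acts in the factors from $S$. The map $P'$ is unital and completely positive by construction.

The Hilbert--Schmidt norm of $X^{(\nu)}$ is at most $\|X\|(e^{tN}\nu!/t^\nu)^{1/2}$. So the series converge, and each component of $P'X$ depends continuously on $X\in\mathcal H$. Direct substitution gives $P'\mathcal E(a)=\mathcal E(\theta a)$. Differentiating in $a$, we get $P'=P_\theta$ on $\mathcal U$, and by density on all of $\mathcal H$.
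\end{proof}

\begin{proposition}\label{p:unc}
Let $X_1,\dots,X_m\in\mathcal U$ be self-adjoint, and suppose that for some $\hbar,\kappa>0$
$$\|[X_r,Y]\|\le\hbar\,(d+1)^\kappa\|Y\|\quad\text{for all $r$, $d$ and $Y\in\mathcal W_d$}.$$
Let $\varphi,\psi$ be any two models and $0<\theta<1$. Put $D=\sum_r\disp_\varphi X_r$ and $g_{rs}=\psi\bigl(P_\theta(\ii[X_r,X_s])\bigr)$. Then
$$D+b\,\hbar\,m\sqrt D\ge\frac12\,\E\tr|g|,\qquad\text{where } b=\sum_{d\ge0}\theta^d(d+1)^\kappa .$$
\end{proposition}

\begin{proof}
The random matrix $g$ is real and antisymmetric. Let $z$ be the partial isometry in its polar decomposition. It is also real and antisymmetric, and $\sum z_{rs}g_{rs}=\tr|g|$. With $\rho'$ the density of $\psi$, put
$$Z^0_{rs}=\E[z_{rs}\rho'],\qquad Z_{rs}=P_\theta Z^0_{rs}.$$
Then $Z_{rs}=Z_{rs}^*=-Z_{sr}$. As matrices over $\mathcal A$ we have $-1\le\ii Z^0\le1$, and hence $-1\le\ii Z\le1$ by Lemma \ref{l:ou}. Since $P_\theta$ is self-adjoint,
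$$\Sigma:=\frac12\sum_{r,s}\bigl\langle Z_{rs}\,\ii[X_r,X_s]\bigr\rangle=\frac12\,\E\tr|g|.$$

Let $F_r=\ii\sum_s[Z_{rs},X_s]$. Expanding $Z^0_{rs}$ over the spaces $\mathcal W_d$ gives $\|[Z_{rs},X_s]\|\le b\hbar\|Z^0_{rs}\|$. The commutator may be taken termwise because the series converges in each $\mathcal A_\nu$. As $Z^0$ is a contraction, $\sum_s\|Z^0_{rs}\|^2\le1$. Therefore
\begin{equation}\label{e:div}
\|F_r\|\le b\,\hbar\sqrt m .
\end{equation}

Now put $x_r=\varphi(X_r)$. From $\ii Z\le1$ we obtain
$$\sum_r(X_r-x_r)^2\ge\sum_{r,s}(X_r-x_r)\,\ii Z_{rs}\,(X_s-x_s)=\sum_{r,s}X_r\,\ii Z_{rs}\,X_s-\sum_rx_rF_r .$$
The terms quadratic in $x$ have cancelled by antisymmetry. Apply $\E\varphi$ to both sides. The trace property gives
$$\sum_{r,s}\langle X_r\,\ii Z_{rs}X_s\rangle=-\Sigma,\qquad\sum_r\langle X_rF_r\rangle=-2\Sigma.$$
Consequently
$$D\ge\Sigma+\sum_r\E\varphi\bigl((X_r-x_r)F_r\bigr)\ge\Sigma-\sqrt D\,\Bigl(\sum_r\|F_r\|^2\Bigr)^{1/2}.$$
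It remains to use \eqref{e:div}.
\end{proof}

\section{The lower bound}\label{s:lower}

We first treat a family of cycle sums that share one block of indices.

\begin{proposition}\label{p:star}
There are absolute constants $\eps_0,c_0\in(0,1)$ with the following property. Let $R\ge2$, and let $B_0,B_1,\dots,B_R$ be disjoint sets of size $n\ge1$, where $2n(R+1)\le\min(N,\eps_0t)$. Then in every model
$$\sum_{\alpha=1}^R\disp C(B_0,B_\alpha)\ge c_0\,(Rnt)^{3/2}.$$
\end{proposition}

\begin{proof}
All implied constants in this proof are absolute. Put $h=(nt)^{-1/2}$ and $X_\alpha=h^2C(B_0,B_\alpha)$. Note that $h^2R\le1$.

For $\alpha\ne\beta$, all contractions in $X_\alpha X_\beta$ vanish and only one merge is nonzero. Thus $\ii[X_\alpha,X_\beta]=hG_{\alpha\beta}$, where $G_{\alpha\alpha}=0$ and
$$G_{\alpha\beta}=\ii h^3\bigl(C(B_0,B_\alpha,B_\beta)-C(B_0,B_\beta,B_\alpha)\bigr)\in\mathcal W_3 .$$

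\emph{Step 1. There is a model $\psi$ with $\E\psi(G_{\alpha\beta})^2\ge1/8$ for all $\alpha\ne\beta$.}

To each $i\in B=\bigcup_{\alpha\ge0}B_\alpha$ assign a twin $i'\notin B$, with distinct twins for distinct indices. Let $B'$ be the set of twins. Consider the elements
\begin{equation}\label{e:entries}
t^{-1/2}(E_{ij}+E_{ji}),\qquad\ii\,t^{-1/2}(E_{ij}-E_{ji}),\qquad i<j,\quad i,j\in B\cup B'.
\end{equation}
Their moments are bounded, by the product rule. Each fails to commute with $O(\eps_0t)$ of the others, and each commutator has squared norm $O(1/t)$. Measure them sequentially with the common variance $\sqrt{\eps_0}$. By \eqref{e:seq2}, all of them get dispersion $O(\sqrt{\eps_0})$.

Let $\tau_i$ be the automorphism of $\mathcal A$ induced by the transposition of $i$ and $i'$. Compose the random state with an independent uniform element of the group generated by the $\tau_i$, and call the new model $\psi$. This group permutes the elements \eqref{e:entries} up to signs, so the dispersion bound persists. The bilinear form $\E\psi(X)\psi(Y)$ is now invariant under the group.

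For $i\in B_0$, $j\in B_\alpha$, $l\in B_\beta$ put
$$\Delta_{ijl}=\ii\,t^{-3/2}\bigl(W(e_{ij}\otimes e_{jl}\otimes e_{li})-W(e_{il}\otimes e_{lj}\otimes e_{ji})\bigr),$$
so that $G_{\alpha\beta}=n^{-3/2}\sum\Delta_{ijl}$. By the product rule, $\Delta_{ijl}$ differs by $O(t^{-1/2})=O(\sqrt{\eps_0})$ from
$$\ii\,t^{-3/2}(E_{ij}E_{jl}E_{li}-E_{il}E_{lj}E_{ji}).$$
This is a cubic polynomial with bounded coefficients in six of the elements \eqref{e:entries}. Lemma \ref{l:mult} gives $\disp_\psi\Delta_{ijl}=O(\eps_0^{1/4})$.

The element $\widetilde\Delta_{ijl}=(1-\tau_i)(1-\tau_j)(1-\tau_l)\Delta_{ijl}$ has squared norm $16$ and dispersion $O(\eps_0^{1/4})$. Fix $\eps_0$ so small that $\E\psi(\widetilde\Delta_{ijl})^2\ge8$.

For distinct triples, the random variables $\psi(\widetilde\Delta_{ijl})$ are orthogonal. Indeed, some transposition changes the sign of one of the two elements and fixes the other. Hence
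$$\E\,\psi\Bigl(n^{-3/2}\sum\widetilde\Delta_{ijl}\Bigr)^2\ge8 .$$
The argument of $\psi$ is a signed sum of eight images of $G_{\alpha\beta}$, obtained by exchanging whole blocks with their twins. By invariance and the triangle inequality, $64\,\E\psi(G_{\alpha\beta})^2\ge8$.

\emph{Step 2. The matrix $\bar g=[\psi(G_{\alpha\beta})]$ satisfies $\E\tr|\bar g|^4=O(R^3)$.}

For a unit vector $v\in\mathbb C^R$, the map $Y\mapsto v^*\psi(Y)v$ is a state on $R\times R$ matrices over $\mathcal U$. Apply Jensen's inequality to the self-adjoint matrix $\ii G$ in this state, and sum over an eigenbasis of $\ii\bar g$. We get
$$\E\tr|\bar g|^4\le\sum_{\alpha_1,\dots,\alpha_4}\langle G_{\alpha_1\alpha_2}G_{\alpha_2\alpha_3}G_{\alpha_3\alpha_4}G_{\alpha_4\alpha_1}\rangle .$$
There are $O(R^3)$ terms with a repeated index, and each is $O(1)$ by Lemma \ref{l:key}(a).

Suppose the four indices are distinct. Write
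$$G_{\alpha_1\alpha_2}G_{\alpha_2\alpha_3}=\Phi_1+\Psi_1,\qquad G_{\alpha_3\alpha_4}G_{\alpha_4\alpha_1}=\Phi_2+\Psi_2,$$
where $\Psi_1,\Psi_2$ collect the terms with a merge. They are $O(h)$ by Lemma \ref{l:key}(b).

Each Wick monomial in $\Phi_1$ retains the matrix unit that links $B_{\alpha_1}$ and $B_{\alpha_2}$, because all its contractions vanish. The second product involves no index from $B_{\alpha_2}$. So $\langle\Phi_1(\Phi_2+\Psi_2)\rangle=0$. In the same way, each monomial in $\Phi_2$ involves $B_{\alpha_4}$, and $\langle\Psi_1\Phi_2\rangle=0$. The term therefore equals $\langle\Psi_1\Psi_2\rangle=O(h^2)$. All such terms together give $O(h^2R^4)=O(R^3)$.

\emph{Step 3. Conclusion.}

By Step 1, $\E\tr|\bar g|^2\ge R^2/16$. H\"older's inequality and Step 2 give
$$\E\tr|\bar g|\ge\frac{(\E\tr|\bar g|^2)^{3/2}}{(\E\tr|\bar g|^4)^{1/2}}\ge\mathrm{const}\cdot R^{3/2}.$$
By Lemma \ref{l:key}(b), Proposition \ref{p:unc} applies to $X_1,\dots,X_R$ with $\hbar=O(h)$ and $\kappa=4$. Take $\theta=1/2$, so that $g=h\bar g/8$. In any model, $D=\sum_\alpha\disp X_\alpha$ then satisfies
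$$D+c'hR\sqrt D\ge c''hR^{3/2}$$
with absolute $c',c''>0$. Hence either $D\ge c''hR^{3/2}/2$ or $D\ge(c''/2c')^2R$. Since $R\ge hR^{3/2}$, in both cases $D\ge c_0hR^{3/2}$. Multiplying by $h^{-4}$ finishes the proof.
\end{proof}

The next argument encodes $R$ such families in the quadratic Casimir elements of $(R+1)^2$ subgroups.

\begin{proof}[Proof of Theorem \ref{t:1}(b)]
Any nonempty subset of $\{1,\dots,L\}$ is an initial segment of some sequence. So it suffices to find at most $m$ such subsets $I$ for which, in every model,
$$\max_I\disp X_{2,I}\ge\mathrm{const}\cdot\min(1,\sqrt m/L).$$
For $2\le m<16$, take two sets with $\eta_0=\eta_1=\eta_2=1/3$ in Theorem \ref{t:2}. Its proof does not use the present section.

Let $m\ge16$ and $\eps_1=\min(1,\eps_0\gamma)$. Take the largest $q$ with $4^q\le m$ and $2^{q+1}\le\eps_1L$. For large $L$ we have $q\ge2$. Put $R=2^q-1$ and $n=[\eps_1L/2^{q+1}]$. Then $R$ has order $\min(\sqrt m,L)$, and $nR$ has order $L$.

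In $\{1,\dots,L\}$ choose $2R$ disjoint blocks $B_\alpha$, $\widehat B_\beta$ of size $n$, indexed by the nonzero vectors $\alpha,\beta\in\mathbb F_2^q$. For $u,v\in\mathbb F_2^q$ let
$$I_{uv}=\bigcup_{\alpha:\,u\cdot\alpha=0}B_\alpha\ \cup\bigcup_{\beta:\,v\cdot\beta=0}\widehat B_\beta .$$
By the last formula of Lemma \ref{l:lin}, the element $p_{2,I_{uv}}$ is the sum of a term depending only on $u$, a term depending only on $v$, and
$$\frac12\sum_{\alpha,\beta\ne0}(-1)^{u\cdot\alpha+v\cdot\beta}\,C(\widehat B_\beta,B_\alpha).$$
Use Parseval's identity for the quadratic form $\disp$. Then apply Proposition \ref{p:star} for each $\beta$, with $\widehat B_\beta$ as the shared block. This gives
$$4^{-q}\sum_{u,v}\disp p_{2,I_{uv}}\ge\frac14\sum_{\alpha,\beta\ne0}\disp C(\widehat B_\beta,B_\alpha)\ge\frac{c_0}4\,R\,(Rnt)^{3/2}.$$
The right side has order $RL^3$. Dividing by $L^4$ gives the required bound.
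\end{proof}

\section{The exact constant}\label{s:const}

In this section we prove Theorem \ref{t:2}.

\subsection*{The matrix $\Omega$}

Replace each $X_r$ by the linear part of \eqref{e:lin}. This changes $(\sum\disp X_r)^{1/2}$ by $O(1/L)$, uniformly over models, and it changes the commutators by $O(L^{-2})$. Neither change affects the theorem.

By \eqref{e:comm},
$$\ii L[X_r,X_s]=G_{rs}+O(1/L),$$
where $G_{rs}=G_{rs}^*=-G_{sr}$ is a linear combination of the $\xi$'s with convergent coefficients. By Proposition \ref{p:gauss}, $G$ converges in the sense of states to a Gaussian matrix $\Omega$ with the stated covariance.

Write $I=I_r$, $J=I_s$, $S=I\cap J$, $k=k_r$, $l=k_s$. If $\min(k,l)=1$, all the sums \eqref{e:comm} that enter $G_{rs}$ are empty. If $|S|=o(L)$, their terms tend to zero. If $|I\setminus J|=o(L)$, we may replace $I$ by $S$, and the terms cancel by cyclic invariance. The case $|J\setminus I|=o(L)$ is symmetric. In all these cases $\Omega_{rs}=0$.

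In the remaining case, the component of $G_{rs}$ in $\mathcal W_{k+l-1}$ is
$$\ii\,kl\bigl(\xi(S,I^{k-1},J^{l-1})-\xi(S,J^{l-1},I^{k-1})\bigr).$$
Expand it over cyclic words in the disjoint sets $S$, $I\setminus J$, $J\setminus I$. By \eqref{e:cov}, different words are asymptotically orthogonal, and each has a positive limiting norm. The word $(S,(I\setminus J)^{k-1},(J\setminus I)^{l-1})$ occurs in the first term only. Hence $\Omega_{rs}$ has positive variance.

For $k=l=2$ we have
$$G_{rs}=4\ii\bigl(\xi(S,I\setminus J,J\setminus I)-\xi(S,J\setminus I,I\setminus J)\bigr),$$
with limiting variance $32\gamma^3\eta_0\eta_1\eta_2$. When $m=2$, this gives $\frac12\E\tr|\Omega|=\E|\Omega_{12}|=8\sqrt{\gamma^3\eta_0\eta_1\eta_2/\pi}$.

\subsection*{A measurement of the commutators}

Fix $0<\eps<1$. Below, the constants in $O(\eps)$ and $O(\sqrt\eps)$ do not depend on $\eps$, while those in $O(1/L)$ may.

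Choose a finite set $V\subset\mathbb R$ and real Lipschitz functions $f_v$, $v\in V$, with
$$\sum_vf_v^2=1,\qquad\E\sum_vf_v(\Omega_{rs})^2(\Omega_{rs}-v)^2\le\eps^2\quad\text{for all }r<s.$$
A fine partition of unity on a long interval, with its two extreme members extended by $1$, has this property. For an antisymmetric matrix $w$ with $w_{rs}\in V$ for $r<s$, set
$$K_w=\prod_{r<s}f_{w_{rs}}(G_{rs}),$$
with the factors in a fixed order. Then $\sum_wK_w^*K_w=\sum_wK_wK_w^*=1$. We claim that
\begin{gather}
\|[K_w,X_r]\|+\|[K_w,G_{rs}]\|=O(1/L),\label{e:K1}\\
\sum_w\|(G_{rs}-w_{rs})K_w\|^2\le\eps^2+o(1),\label{e:K2}\\
\sum_w\|K_w\|^2\tr|w|=\E\tr|\Omega|+O(\eps)+o(1).\label{e:K3}
\end{gather}

In an eigenbasis of $G_{rs}$ one sees that $\|[f(G_{rs}),Y]\|\le\mathrm{Lip}(f)\,\|[G_{rs},Y]\|$. With Lemma \ref{l:key}(b), this gives \eqref{e:K1}, also for partial products of the factors.

For \eqref{e:K2}, move $G_{rs}-w_{rs}$ next to the factor $f_{w_{rs}}(G_{rs})$, at the cost $O(1/L)$. Summing over the other entries of $w$ removes the other factors. What remains is $\sum_v\langle f_v(G_{rs})^2(G_{rs}-v)^2\rangle$. It converges to the corresponding Gaussian expectation, since all moments of $G_{rs}$ converge.

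For \eqref{e:K3}, approximate each $f_v$ by polynomials in $L^p$ of the law of $\Omega_{rs}$, with $p=m^2$. Convergence in the sense of states and the noncommutative H\"older inequality give $\|K_w\|^2\to\E\prod_{r<s}f_{w_{rs}}(\Omega_{rs})^2$. The claim follows from the choice of the $f_v$, because $\tr|\cdot|$ is Lipschitz.

\subsection*{The estimate from below}

Let $\psi$ be the model given by the measurement $K_w^*K_w$. By \eqref{e:K1}, \eqref{e:K2} and Cauchy--Schwarz,
$$\E|\psi(G_{rs})-w_{rs}|\le\eps+o(1).$$
Since $G_{rs}$ has bounded degree and norm, $\|P_\theta G_{rs}-G_{rs}\|=O(1-\theta)$. By Lemma \ref{l:key}(b), Proposition \ref{p:unc} applies with $\hbar=O(1/L)$. Together with \eqref{e:K3}, it shows that in every model $D=\sum_r\disp X_r$ satisfies
$$LD+b_\theta\sqrt D\ge\tfrac12\E\tr|\Omega|-O(\eps)-O(1-\theta)-o(1),$$
where $b_\theta$ does not depend on $L$. Along any subsequence with $LD$ bounded, $\sqrt D\to0$. Let $L\to\infty$, and then $\eps\to0$ and $\theta\to1$. We obtain
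$$\liminf_{L\to\infty}L\inf_\varphi\sum_r\disp_\varphi X_r\ge\tfrac12\E\tr|\Omega|.$$

\subsection*{The estimate from above}

Let $p=[m/2]$. For each $w$, choose an orthogonal change of coordinates that takes $w$ to a matrix $w'$ whose only possibly nonzero entries above the diagonal are $w'_{j,p+j}=\omega_j\ge0$, $j\le p$. Thus $\sum\omega_j=\frac12\tr|w|$. Let $Y_1,\dots,Y_m$ and $G'$ be the vector $X$ and the matrix $G$ in these coordinates.

Let $\Pi^w_x$ be the sequential measurement of $Y_1,\dots,Y_m$ with variances $\sigma_r^2=\beta_r/L$, where
$$\beta_r=\frac{\omega_r+\eps}2\quad(r\le p),\qquad\beta_r=\eps\quad(r>p).$$
We use the model given by the measurement $K_w^*\Pi_x^wK_w$, with outcome $(w,x)$. The sum of variances in a state is invariant under orthogonal changes of coordinates. So, as in \eqref{e:meas},
$$\sum_r\disp X_r\le\sum_w\sum_s\int\bigl\|(\Pi^w_x)^{1/2}K_w(Y_s-x_s)\bigr\|^2dx .$$
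By \eqref{e:K1}, exchanging $K_w$ and $Y_s-x_s$ changes the square root of the right side by $O(1/L)$. After this exchange, \eqref{e:seq1} turns the right side into
\begin{equation}\label{e:err}
\sum_w\sum_s\Bigl(\sigma_s^2\|K_w\|^2+\E\,\|(U_sY_sU_s^*-Y_s)K_w\|^2\Bigr).
\end{equation}

Double commutators of the $Y_r$ are $O(L^{-2})$, by two applications of Lemma \ref{l:key}(b). Unitary conjugation preserves the norm, so Taylor's formula gives
$$U_sY_sU_s^*-Y_s=\sum_{r<s}\ii\zeta_r[Y_r,Y_s]+O\Bigl(L^{-2}\bigl(\textstyle\sum_r|\zeta_r|\bigr)^2\Bigr).$$
The $\zeta_r$ are independent with variances $L/(4\beta_r)$. In root mean square, the main term is $O(L^{-1/2})$ and the remainder is $O(1/L)$. Therefore $L$ times \eqref{e:err} equals
$$\sum_w\|K_w\|^2\sum_s\beta_s+\sum_w\sum_{r<s}\frac{\|G'_{rs}K_w\|^2}{4\beta_r}+o(1).$$
By \eqref{e:K3}, the first sum is $\frac14\E\tr|\Omega|+O(\eps)+o(1)$.

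In the second sum write $G'=w'+(G'-w')$. With $w'$ in place of $G'$, it would be
$$\sum_w\|K_w\|^2\sum_{j\le p}\frac{\omega_j^2}{2(\omega_j+\eps)}\le\tfrac14\E\tr|\Omega|+O(\eps)+o(1).$$
With $G'-w'$ in place of $G'$, it would be $O(\eps)+o(1)$. This follows from \eqref{e:K2}, from $\beta_r\ge\eps/2$, and from the orthogonal invariance of $\sum_{r<s}\|(G_{rs}-w_{rs})K_w\|^2$. By the triangle inequality, the second sum is at most $\frac14\E\tr|\Omega|+O(\sqrt\eps)+o(1)$.

Altogether,
$$\limsup_{L\to\infty}L\inf_\varphi\sum_r\disp_\varphi X_r\le\tfrac12\E\tr|\Omega|+O(\sqrt\eps).$$
Letting $\eps\to0$ completes the proof of Theorem \ref{t:2}. \qed

\begin{thebibliography}{99}

\bibitem{AK} E. Arthurs, J. L. Kelly, \emph{On the simultaneous measurement of a pair of conjugate observables}, Bell System Tech. J. 44 (1965), 725--729.

\bibitem{BK} M. Bansil, I. Kachkovskiy, \emph{On almost commuting matrices with respect to the normalized Hilbert--Schmidt norm}, arXiv:2608.31000.

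\bibitem{Bor} A. Borodin, \emph{CLT for spectra of submatrices of Wigner random matrices}, Mosc. Math. J. 14 (2014), 29--38.

\bibitem{BB1} A. Borodin, A. Bufetov, \emph{A CLT for Plancherel representations of the infinite-dimensional unitary group}, arXiv:1203.3010.

\bibitem{BB2} A. Borodin, A. Bufetov, \emph{Plancherel representations of $U(\infty)$ and correlated Gaussian Free Fields}, Duke Math. J. 163 (2014), 2109--2158; arXiv:1301.0511.

\bibitem{BF} A. Borodin, P. Ferrari, \emph{Anisotropic growth of random surfaces in $2+1$ dimensions}, Comm. Math. Phys. 325 (2014), 603--684.

\bibitem{CWY} H. Chen, L. Wang, H. Yuan, \emph{Simultaneous measurement of multiple incompatible observables and tradeoff in multiparameter quantum estimation}, arXiv:2310.11925.

\bibitem{Gao} J. Gao, \emph{Quantum union bounds for sequential projective measurements}, Phys. Rev. A 92 (2015), 052331.

\bibitem{Gl} L. Glebsky, \emph{Almost commuting matrices with respect to normalized Hilbert--Schmidt norm}, arXiv:1002.3082.

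\bibitem{Hol} A. S. Holevo, \emph{Probabilistic and statistical aspects of quantum theory}, North-Holland, 1982.

\bibitem{IO} V. Ivanov, G. Olshanski, \emph{Kerov's central limit theorem for the Plancherel measure on Young diagrams}, in: Symmetric Functions 2001, Kluwer, 2002, 93--151.

\bibitem{LP} G. Last, M. Penrose, \emph{Lectures on the Poisson process}, Cambridge University Press, 2017.

\bibitem{vN} J. von Neumann, \emph{Mathematical foundations of quantum mechanics}, Princeton University Press, 1955.

\bibitem{Par} K. R. Parthasarathy, \emph{An introduction to quantum stochastic calculus}, Birkh\"auser, 1992.

\bibitem{Rap} G. Raposo, \emph{A Gaussian hierarchy of Lie bracket fluctuations}, arXiv:2612.41402.

\bibitem{TPL} \emph{Thermodynamic precision limits in non-Abelian quantum transport}, arXiv:2612.37153.

\end{thebibliography}

\end{document}
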